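# The de Klerk–Pasechnik Hierarchy Dominates Every Isotone Polyhedral Bound on Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every polyhedral cone between the completely positive cone and the nonnegative cone yields a linear programming lower bound on the minimum of a quadratic form over the unit simplex. We call the bound isotone if passing to a subsimplex never decreases it. We prove that an isotone bound in $n$ variables whose cone has $m$ extreme rays is dominated, on all instances at once, by level $4n16^m$ of the de Klerk–Pasechnik hierarchy. Hence the obstructions to finite convergence that Sağol and Yıldırım found for this hierarchy apply to every isotone polyhedral bound. The domination result extends, without an explicit level, to forms of any degree. For quadratic forms, we also show that each level of the hierarchy has strictly fewer extreme rays than any other isotone polyhedral bound that is at least as accurate. Finally, for each fixed instance, the number of extreme rays that an isotone bound needs for accuracy $\varepsilon$ is bounded, polylogarithmic in $1/\varepsilon$, or of exact order $\varepsilon^{-(n-1)}$. We describe the three classes of instances explicitly.

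**Key words:** Standard quadratic optimization, completely positive cone, inclusion isotonicity, Pólya's theorem, invariant polytopes.

**AMS Subject Classifications:** 90C20, 90C05, 90C26, 52B12.

## 1 Introduction

For a real symmetric $n\times n$ matrix $Q$ with $n\ge2$, consider the standard quadratic optimization problem

$$\nu(Q):=\min_{x\in\Delta_n}x^TQx,\qquad \Delta_n:=\{x\in\mathbb R^n_+:e^Tx=1\}.$$

It is equivalent to a linear problem over the completely positive cone [6], so every polyhedral outer approximation of that cone gives a linear programming lower bound. The approximations of de Klerk and Pasechnik [9], which are based on Pólya's theorem, give bounds $l_0(Q)\le l_1(Q)\le\cdots$ converging to $\nu(Q)$.

Sağol and Yıldırım [16] determined the set $\mathcal L$ of matrices on which this convergence is finite. The set is rather small: it is necessary, but not sufficient, that a vertex of $\Delta_n$ be optimal. They suggested that their analysis could lead to tighter polyhedral approximations.

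We ask whether $\mathcal L$ reflects the particular construction in [9] or a structural property that one would want other bounds to share. If $P$ is a column stochastic matrix, then $P^TQP$ is the same problem on the subsimplex spanned by the columns of $P$. We call a bound $\ell$ *isotone* if

$$\ell(P^TQP)\ge \ell(Q)\quad\text{for all }Q\text{ and all column stochastic }P. \tag{1}$$

In simplicial branch and bound, (1) says that a child never receives a worse bound than its parent. Each $l_r$ is isotone, and so are many other linear programming bounds. Can one of these be exact outside $\mathcal L$, or match $l_r$ with a smaller cone?

Both answers are negative. Define the size of a polyhedral bound as the number of extreme rays of its cone, which we assume to consist of nonnegative matrices. We prove the following.

1. An isotone bound of size $m$ is dominated by $l_r$ for $r=4n16^m$ (Theorem 4.1). A qualitative version holds for forms of every degree (Theorem 4.2).
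2. If an isotone bound is at least as good as $l_r$ on $r$ explicit rank one matrices, then it either equals $l_r$ or has strictly larger size (Theorem 5.1). This holds for all $n$ and $r$.
3. The two obstructions to finite convergence in [16] have very different costs (Theorem 6.1). Under the first, accuracy $\varepsilon$ on a fixed instance requires size of order $\varepsilon^{-(n-1)}$, even for an isotone bound designed for that instance. If only the second is present, polylogarithmic size is necessary and sufficient, whereas the hierarchy needs a power of $1/\varepsilon$.

Earlier work on exactness treats one relaxation at a time. Castle, Powers, and Reznick [8] characterized the forms that have a Pólya certificate, and toric versions of Pólya's theorem are given in [2]. Exactness of the doubly nonnegative relaxation is studied in [11, 4]. The number $l_r(Q)$ is the least Bernstein coefficient of degree $r+2$, and isotonicity of Bernstein bounds is known in interval analysis [12, 10]. Our first two results are converses to that fact. The Bernstein basis has been characterized through subdivision [3] and through symmetry [13]. Those results concern representations of polynomials, and we know of no earlier comparison with arbitrary polyhedral bounds.

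Our approach is inspired by the theory of phase-type distributions, in particular by O'Cinneide's use of invariant polytopes [15]. The planar estimate in the proof of Theorem 5.1 is an analogue of the quadratic variation argument of Aldous and Shepp [1].

Our notion of size is the number of variables when the linear program is written in terms of generators, as in [16]. We make no claim about the size of extended formulations.

Section 2 introduces the relaxations, and Section 3 proves a lemma on planar polygons. Sections 4, 5, and 6 establish the three results in the order above. Section 7 lists the remaining questions.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. The unit vectors are $e_i$, the indicator vector of $S\subseteq[n]$ is $1_S$, and $e=1_{[n]}$, $E=ee^T$. The space of symmetric $n\times n$ matrices, with the trace inner product, is $\mathcal S$, and $\mathcal N$ is its cone of entrywise nonnegative matrices. A matrix $Q$ is copositive if $\nu(Q)\ge0$. Inequalities between matrices are entrywise. We put $p\odot q=(pq^T+qp^T)/2$ and denote expectation by $\mathbb E$.

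A *stochastic* matrix is an $n\times n$ matrix whose columns lie in $\Delta_n$. For $i\ne j$ and $t\in[0,1]$, the stochastic matrix

$$P_{ij}(t):=I+t(e_j-e_i)e_i^T$$

moves the fraction $t$ of coordinate $i$ to coordinate $j$.

## 2 Polyhedral Relaxations

In this section, we recall the facts about the hierarchy that we need and define the class of bounds with which it is compared.

### 2.1 The de Klerk–Pasechnik Hierarchy

For $r\in\mathbb N$ and $N=r+2$, let

$$\mathcal K_r:=\operatorname{conv}\{X_z:z\in\mathbb N^n,\ e^Tz=N\},\qquad X_z:=\frac{zz^T-\operatorname{Diag}(z)}{N(N-1)}.$$

This is the section $\langle E,X\rangle=1$ of the cone $\mathcal O_r$ in [16], and $l_r(Q)=\min_{X\in\mathcal K_r}\langle Q,X\rangle$. Equivalently, $l_r(Q)$ is the largest $\lambda$ for which $(e^Tx)^r\,x^T(Q-\lambda E)x$ has nonnegative coefficients. It is known [5, 18] that

$$0\le\nu(Q)-l_r(Q)\le\frac{\max_iQ_{ii}-\nu(Q)}{r+1}. \tag{2}$$

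Let $\mathcal L:=\{Q:l_r(Q)=\nu(Q)\text{ for some }r\}$. Given $Q$, put

$$U:=\{i:Q_{ii}=\nu(Q)\},\qquad V:=[n]\setminus U.$$

**Theorem 2.1** ([16, Theorem 5.1]) *We have $Q\notin\mathcal L$ if and only if at least one of the following holds.*

*(a) $V\neq\emptyset$ and $\nu(Q_{VV})=\nu(Q)$.*

*(b) There are $i\in U$ and distinct $j,k\in V$ with $Q_{ij}=Q_{ik}=\nu(Q)>Q_{jk}$.*

Let $\mathcal T_1$ consist of the matrices that satisfy (a), and let $\mathcal T_2$ consist of those that satisfy (b) but not (a). Then $\mathcal L$, $\mathcal T_1$, and $\mathcal T_2$ partition $\mathcal S$.

### 2.2 Isotone Relaxations

A *relaxation* is a polytope $\mathcal K\subseteq\{X\in\mathcal N:\langle E,X\rangle=1\}$ that contains $xx^T$ for every $x\in\Delta_n$. Its *size* is its number of vertices, and its bound is

$$\ell_{\mathcal K}(Q):=\min_{X\in\mathcal K}\langle Q,X\rangle .$$

Thus $l_0\le\ell_{\mathcal K}\le\nu$. We call $\mathcal K$ isotone if $\ell_{\mathcal K}$ satisfies (1). By separation, this is equivalent to

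$$P\mathcal KP^T\subseteq\mathcal K\quad\text{for every stochastic }P. \tag{3}$$

**Example 2.1** Each $\mathcal K_r$ is isotone, because the substitution $x\mapsto Px$ fixes $e^Tx$ and preserves nonnegativity of coefficients. More generally, take symmetric weights $w_{ab}\ge0$ on the ordered pairs of distinct elements of a finite set, with total weight one. The bound

$$\min_\sigma\sum_{a\ne b}w_{ab}Q_{\sigma(a)\sigma(b)},$$

where $\sigma$ ranges over all maps from that set to $[n]$, is isotone. To see this, replace each label $\sigma(a)$ independently by a label drawn from column $\sigma(a)$ of $P$. Finite maxima, minima, and convex combinations of isotone bounds give further examples. Section 6.3 gives a different construction.

## 3 Preliminaries

Our estimates come from two-dimensional projections of $\mathcal K$. Call a polygon $\Gamma\subset\mathbb R^2_+$, convex and possibly degenerate, *scalable* if

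$$(s,y)\in\Gamma,\ t\in[0,1]\quad\Longrightarrow\quad(ts,t^2y)\in\Gamma .$$

A *step* is a pair $(s,y)\to(s',y')$ of points in $\mathbb R^2_+$ such that

$$s'<s,\qquad y'\le\Big(\frac{2s'}{s}-1\Big)y. \tag{4}$$

Since $y'\geq 0$, a step with $y>0$ satisfies

$$s'\ge s/2. \tag{5}$$

In terms of $h=s-s'$, $\phi=s^2-y$, and $\phi'=(s')^2-y'$, the second inequality in (4) reads

$$\phi'\ge h^2+\Big(1-\frac{2h}s\Big)\phi . \tag{6}$$

**Lemma 3.1** *Let $\Gamma$ be a nonempty scalable polygon with at most $m$ vertices. Let $a_0,\dots,a_p$ be the vertices of its lower boundary, in order of decreasing first coordinate.*

*(i) We have $a_p=(0,0)$, and each $a_j\to a_{j+1}$ is a step.*

*(ii) If $\Gamma$ has a point with first coordinate $s$, then it contains a point $(\bar s,0)$ with $\bar s\ge2^{1-m}s$.*

*Proof.* Taking $t=0$ shows that $a_p=(0,0)$. Let $a_j=(s,y)$, and let $g$ be the slope of the edge joining $a_j$ to $a_{j+1}$. The polygon lies above the line through this edge, so $t^2y\ge y-g(1-t)s$ for $t\in[0,1]$. Dividing by $1-t$ and letting $t\to1$ gives $g\ge2y/s$, which is (4). For (ii), take the first $a_j$ whose second coordinate is zero and apply (5) to the preceding steps. □

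## 4 Domination by the Hierarchy

In this section, we show that no isotone polyhedral bound improves on the hierarchy as a whole.

### 4.1 Quadratic Forms

We first show that an isotone relaxation contains the symmetric product of any two nearby points.

**Lemma 4.1** *Let $\mathcal K$ be an isotone relaxation of size $m$. Then $p\odot q\in\mathcal K$ for all $p,q\in\Delta_n$ with $\sum_i\min\{p_i,q_i\}\ge1-4^{-m}$.*

*Proof.* Suppose that $n\ge3$. The polygon $\{(X_{12},X_{11}):X\in\mathcal K\}$ is scalable, by (3) applied to $P_{13}(1-t)$. It contains $(1/4,1/4)$. By Lemma 3.1(ii), the face $\mathcal F=\{X\in\mathcal K:X_{11}=0\}$ has a point with $X_{12}\ge2^{-1-m}$.

The matrices $P_{23}(1-t)$ preserve $\mathcal F$, so $\{(X_{12},X_{22}):X\in\mathcal F\}$ is also scalable. A second application of the lemma gives $X\in\mathcal K$ with

$$X_{11}=X_{22}=0,\qquad\beta:=X_{12}\ge4^{-m}.$$

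Put $x=Xe$, so that $x_1,x_2\in[\beta,1]$.

Let $w\in\Delta_n$ be proportional to the entrywise minimum of $p$ and $q$. Then $(1-\beta)w\le p,q$. Hence $p=w+\beta u$ and $q=w+\beta v$, where $w+u,w+v\in\Delta_n$. For $a,b\in\{0,1\}$, the matrix $P=we^T+aue_1^T+bve_2^T$ is stochastic, and

$$PXP^T=ww^T+2ax_1\,u\odot w+2bx_2\,v\odot w+2ab\beta\,u\odot v .$$

Choose $(a,b)$ at random with

$$\mathbb Ea=\frac\beta{2x_1},\qquad\mathbb Eb=\frac\beta{2x_2},\qquad\mathbb E\,ab=\frac\beta2 .$$

This is possible because the first two numbers lie in $[\beta/2,1/2]$. Then $p\odot q=\mathbb E\,PXP^T\in\mathcal K$.

If $n=2$, apply Lemma 3.1(ii) to $\{((Xe)_1,X_{11}):X\in\mathcal K\}$, which is scalable by means of $P_{12}(1-t)$. We obtain $X\in\mathcal K$ with $X_{11}=0$ and $\beta:=X_{12}\ge4^{-m}$. By (3), $\mathcal K$ contains $w\odot((1-2\beta)w+2\beta u)$ for all $u,w\in\Delta_2$. We may assume that $0\le q_1-p_1\le\beta$. Then $p\odot q$ has this form, with $w=p$ if $p_1\le1/2$ and with $w=q$ otherwise. □

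**Theorem 4.1** *Let $\mathcal K$ be an isotone relaxation of size $m$, and let $r\ge4n16^m$. Then $\mathcal K_r\subseteq\mathcal K$. Equivalently, $\ell_{\mathcal K}(Q)\le l_r(Q)$ for every $Q\in\mathcal S$.*

*Proof.* Let $N=r+2$ and $\rho=\sqrt{n/N}$, so that $2\rho\le4^{-m}$. Fix $z\in\mathbb N^n$ with $e^Tz=N$, and let $\xi_i=\pm\sqrt{z_i}$ with independent uniform signs. Since $z$ is integral, $z\pm\xi\ge0$. Also $\|\xi\|_1\le\rho N$.

Let $p,q\in\Delta_n$ be proportional to $z+\xi$ and $z-\xi$. Then

$$\sum_i\min\{p_i,q_i\}\ge\frac{\sum_i(z_i-\sqrt{z_i})}{(1+\rho)N}\ge\frac{1-\rho}{1+\rho}\ge1-4^{-m}.$$

By Lemma 4.1, $(z+\xi)\odot(z-\xi)$ lies in the cone generated by $\mathcal K$. So does its expectation, which is $zz^T-\operatorname{Diag}(z)$. Therefore $X_z\in\mathcal K$. □

This gives a description of $\mathcal L$ that does not refer to any particular hierarchy.

**Corollary 4.1** *There is an isotone relaxation $\mathcal K$ with $\ell_{\mathcal K}(Q)=\nu(Q)$ if and only if $Q\in\mathcal L$.*

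**Remark 1** Both isotonicity and polyhedrality are needed. The relaxation $\{X\in\mathcal K_0:\langle Q,X\rangle\ge\nu(Q)\}$ is exact at any prescribed $Q$, and the function $\nu$ itself satisfies (1).

### 4.2 Forms of Arbitrary Degree

A different argument gives the qualitative statement in every degree. It uses only the matrices $P_{ij}(t)$, which correspond to subdividing an edge.

**Theorem 4.2** *Let $\mathcal A$ be a polyhedral cone of forms of degree $d$ that are nonnegative on $\Delta_n$. Suppose that $f\circ P_{ij}(t)\in\mathcal A$ for all $f\in\mathcal A$, $i\ne j$, and $t\in[0,1]$. Then there is an $r$ such that $(e^Tx)^rf$ has nonnegative coefficients for every $f\in\mathcal A$.*

*Proof.* Let $D_{ij}f=x_i(\partial_jf-\partial_if)$, the derivative of $f\circ P_{ij}(t)$ at $t=0$. For every $f\in\mathcal A$ there is a $c\ge0$ such that

$$cf+D_{ij}f\in\mathcal A\quad\text{for all }i\ne j. \tag{7}$$

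This is a standard property of invariant polyhedral cones (cf. [17]). Indeed, each defining inequality of $\mathcal A$ that is tight at $f$ is satisfied by $D_{ij}f$, and a large $c$ takes care of the finitely many others.

Fix a nonempty $J\subseteq[n]$, let $Z=[n]\setminus J$, and let $F_J$ be the set of points of $\Delta_n$ with support $J$. Write

$$f=\sum_{\beta\in\mathbb N^Z}x_Z^\beta f_\beta(x_J).$$

Call $\beta$ *minimal* if it is minimal in the componentwise order among the indices with $f_\beta\ne0$. We claim that

$$f\in\mathcal A,\ \beta\text{ minimal}\quad\Longrightarrow\quad f_\beta>0\text{ on }F_J. \tag{8}$$

We use induction on $|\beta|$. By (7), for $x\in F_J$ and distinct $i,j\in J$,

$$|\partial_jf(x)-\partial_if(x)|\le\frac{cf(x)}{\min\{x_i,x_j\}}.$$

Gronwall's inequality along segments shows that $f$ is either positive on $F_J$ or identically zero there. This proves (8) for $\beta=0$.

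If $\beta_i>0$, choose $j\in J$ and put $g=cf+D_{ji}f\in\mathcal A$. Then

$$g_\gamma=cf_\gamma-x_j\partial_jf_\gamma+(\gamma_i+1)x_jf_{\gamma+e_i}.$$

Hence $\beta-e_i$ is minimal for $g$, and $g_{\beta-e_i}=\beta_ix_jf_\beta$. The induction hypothesis gives (8).

That positivity conditions of this kind yield a Pólya certificate is due to Castle, Powers, and Reznick [8]. We include a short argument. Write $f=\sum_\alpha c_\alpha x^\alpha$ and $z^{\underline\alpha}=\prod_iz_i(z_i-1)\cdots(z_i-\alpha_i+1)$. For $e^Tz=N$, the coefficient of $x^z$ in $(e^Tx)^{N-d}f$ is a positive multiple of $\sum_\alpha c_\alpha z^{\underline\alpha}$.

Suppose that this sum is negative along a sequence with $N\to\infty$. We may assume that $z/N\to\bar x$. Let $J$ be the support of $\bar x$. Then

$$N^{-d}\sum_\alpha c_\alpha z^{\underline\alpha}=\sum_{\beta:f_\beta\ne0}w_\beta\big(f_\beta(\bar x_J)+o(1)\big),\qquad w_\beta:=\frac{z_Z^{\underline\beta}}{N^{|\beta|}}\ge0 .$$

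Every nonminimal $\beta$ in this sum lies above a minimal $\beta'$, and $w_\beta\le(z_Z/N)^{\beta-\beta'}w_{\beta'}=o(1)\,w_{\beta'}$. By (8), the sum is eventually nonnegative, a contradiction.

Thus each $f\in\mathcal A$ has a certificate for all large $r$. Since $\mathcal A$ is finitely generated, one $r$ serves for all of $\mathcal A$. □

## 5 The Size of an Isotone Relaxation

We return to quadratic forms and fix an isotone relaxation $\mathcal K$. In this section, we bound its size from below in terms of a single planar projection.

### 5.1 A Counting Argument

For $S\subseteq[n]$, define

$$\pi_S(X):=(1_S^TXe,\ 1_S^TX1_S),\qquad\pi_k:=\pi_{[k]},\qquad\Pi:=\pi_1(\mathcal K).$$

Applying (3) to $P=e_11_S^T+e_2(e-1_S)^T$ shows that $\pi_S(\mathcal K)\subseteq\Pi$ for every $S$.

A *descent* from $a\in\Pi$ is a sequence of steps within $\Pi$ that leads from $a$ to $(0,0)$. Let $\lambda(a)$ be the least number of steps in such a descent. We call $L:=\lambda(1,1)$ the *depth* of $\mathcal K$. It is finite by Lemma 3.1(i), since $\Pi$ is scalable and $(1,1)$ is its only point with first coordinate one.

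**Proposition 5.1** *Let $q\in\mathbb N$ with $q\le L$. Then $\mathcal K$ has at least $\binom{q+n-1}{n-1}$ vertices. If equality holds, then for every vertex $X$ and every nonempty $S\subseteq[n]$, the point $\pi_S(X)$ lies on a descent from $(1,1)$ with $q$ steps.*

*Proof.* Call a nonempty face $\mathcal F$ of $\mathcal K$ *$k$-stable* if $\pi_k$ is constant on $\mathcal F$ and $\mathcal F$ is preserved by all $P_{ij}(t)$ with $i,j\le k$. We prove the following by induction on $k$.

> If $\mathcal F$ is $k$-stable, $\pi_k(\mathcal F)=\{a\}$, and $q\le\lambda(a)$, then $\mathcal F$ has at least $\binom{q+k-1}{k-1}$ vertices. If $k\ge2$ and equality holds, then for each vertex $X$ of $\mathcal F$ and each $i\in[k]$, the point $\pi_i(X)$ lies on a descent from $a$ with $q$ steps.

The case $k=1$ is trivial. Let $k\ge2$ and $\Gamma=\pi_{k-1}(\mathcal F)$. The matrix $P=\prod_{i<k}P_{ik}(1-t)$ preserves $\mathcal F$ and satisfies $P^T1_{[k-1]}=t1_{[k-1]}$. Hence $\Gamma$ is scalable.

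Applying $P_{k1}(1)$ shows that $a\in\Gamma$. For $X\in\mathcal F$, the first coordinate of $\pi_{k-1}(X)$ is that of $a$ minus $(Xe)_k$. If $(Xe)_k=0$, then row $k$ of $X$ vanishes and $\pi_{k-1}(X)=a$. Thus $a$ is the unique rightmost point of $\Gamma$.

By Lemma 3.1(i), the lower boundary of $\Gamma$ is a descent $a=a_0,\dots,a_p$. It follows that $p\ge q$ and $\lambda(a_j)\ge q-j$. The sets

$$\mathcal F_j:=\{X\in\mathcal F:\pi_{k-1}(X)=a_j\},\qquad j=0,\dots,p,$$

are pairwise disjoint nonempty faces. They are $(k-1)$-stable, since moving mass within $[k-1]$ does not change $\pi_{k-1}$. By induction, the number of vertices of $\mathcal F$ is at least

$$\sum_{j=0}^q\binom{q-j+k-2}{k-2}+(p-q)=\binom{q+k-1}{k-1}+(p-q).$$

In the case of equality, $p=q$, every vertex $X$ lies in some $\mathcal F_j$, and the bound for each $\mathcal F_j$ is attained. For $i\in\{k-1,k\}$, the point $\pi_i(X)$ lies on the descent $a_0,\dots,a_q$. For $i<k-1$, follow $a_0,\dots,a_j$ by the descent with $q-j$ steps supplied by induction. This completes the induction.

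Now take $\mathcal F=\mathcal K$ and $k=n$. Permutation matrices permute the vertices of $\mathcal K$, so the conclusion for the sets $[i]$ extends to all nonempty $S$. □

In particular,

$$\operatorname{size}(\mathcal K)\ge\frac{L^{n-1}}{(n-1)!}. \tag{9}$$

### 5.2 Characterization of $\mathcal K_r$

For $p\in[0,1]$, let $H_p:=(e_1-pe)(e_1-pe)^T$. This matrix represents the function $(x_1-p)^2$ on $\Delta_n$, so $\nu(H_p)=0$. If $\pi_1(X)=(s,y)$, then

$$\langle H_p,X\rangle=y-2ps+p^2. \tag{10}$$

**Theorem 5.1** *Let $r\in\mathbb N$, and let $\mathcal K$ be an isotone relaxation such that*

$$\ell_{\mathcal K}(H_p)\ge l_r(H_p)\quad\text{for }p=\frac j{r+1},\ j=1,\dots,r .$$

*Then $\mathcal K$ has size at least $\binom{n+r+1}{n-1}$, with equality if and only if $\mathcal K=\mathcal K_r$.*

*Proof.* Let $N=r+2$. The hypothesis also holds for $j=0$ and $j=N-1$, because $H_0,H_1\in\mathcal N$. For integers $z_1$ and $j$, we have $z_1(z_1-1)-2jz_1\ge-j(j+1)$. By (10) and the hypothesis, every $(s,y)\in\Pi$ therefore satisfies

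$$N(N-1)y\ge2jNs-j(j+1),\qquad j=0,\dots,N-1.$$

If $j\le Ns\le j+1$, the right-hand side is at least $Ns(Ns-1)$. Hence, with $\phi=s^2-y$,

$$\sigma:=s(1-s)-(N-1)\phi\ge0\quad\text{on }\Pi .$$

By (6), a step in $\Pi$ satisfies

$$\sigma'\le\Big(1-\frac{2h}s\Big)\sigma+h-Nh^2\le\sigma+h-Nh^2 . \tag{11}$$

Consider a descent from $(1,1)$ with $q$ steps. We have $\sigma=0$ at both ends and $\sum h=1$. Summing (11) gives $\sum h^2\le1/N$, so $q\ge N$ by the Cauchy–Schwarz inequality. Thus $L\ge N$, and Proposition 5.1 gives the bound on the size.

If a descent has exactly $N$ steps, then every $h$ equals $1/N$, and (11) forces $\sigma=0$ throughout. Its points therefore have the form

$$\Big(\frac jN,\ \frac{j(j-1)}{N(N-1)}\Big),\qquad j\in\mathbb N. \tag{12}$$

Suppose that the size equals $\binom{N+n-1}{n-1}$. Let $X$ be a vertex and put $z=NXe$. By Proposition 5.1, every $\pi_S(X)$ has the form (12). Taking $S=\{i\}$ gives $z_i\in\mathbb N$ and $N(N-1)X_{ii}=z_i(z_i-1)$. Taking $S=\{i,j\}$ then gives $N(N-1)X_{ij}=z_iz_j$. Hence $X=X_z$.

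There are exactly $\binom{N+n-1}{n-1}$ matrices $X_z$, so $\mathcal K=\mathcal K_r$. Conversely, $\mathcal K_r$ satisfies the hypothesis and has at most this many vertices. □

Thus every other isotone relaxation whose size is at most that of $\mathcal K_r$ is strictly worse than $l_r$ on one of these $r$ convex instances.

### 5.3 Error Bounds

A uniform error bound also forces a large depth.

**Lemma 5.1** *Let $\varepsilon>0$. If $s^2-y\le\varepsilon$ on $\Pi$, then $L\ge1/(7\varepsilon)$.*

*Proof.* Put $\psi=\varepsilon-\phi\ge0$. Multiplying (6) by $s$ gives

$$sh^2\le2\varepsilon h+(s-2h)\psi-s\psi'\le2\varepsilon h+s\psi-s'\psi' .$$

Summing over a shortest descent from $(1,1)$ yields $\sum sh^2\le3\varepsilon$. On the other hand, $\sum\sqrt s\,h\ge\int_0^1\sqrt s\,ds=2/3$. By the Cauchy–Schwarz inequality, $L\ge4/(27\varepsilon)$. □

**Corollary 5.1** *Let $\varepsilon>0$. If an isotone relaxation satisfies $\nu(Q)-\ell_{\mathcal K}(Q)\le\varepsilon(\max_iQ_{ii}-\nu(Q))$ for all $Q$, then its size is at least $\binom{\lceil1/(7\varepsilon)\rceil+n-1}{n-1}$.*

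*Proof.* For $(s,y)\in\Pi$, taking $Q=H_s$ in (10) gives $s^2-y\le\varepsilon$. Apply Lemma 5.1 and Proposition 5.1. □

By (2), the hierarchy achieves this guarantee with size $\binom{\lceil1/\varepsilon\rceil+n}{n-1}$. Among isotone relaxations of a given size, the guarantee (2) is therefore optimal up to a factor independent of $n$ and $r$.

## 6 Individual Instances

Fix $Q\in\mathcal S$ and put $A:=Q-\nu(Q)E$. Let $m(Q,\varepsilon)$ be the least size of an isotone relaxation $\mathcal K$ with $\nu(Q)-\ell_{\mathcal K}(Q)\le\varepsilon$. The relaxation may depend on both $Q$ and $\varepsilon$. By (3), any such relaxation satisfies

$$\langle P^TAP,X\rangle\ge-\varepsilon\quad\text{for all }X\in\mathcal K\text{ and all stochastic }P. \tag{13}$$

Throughout this section, $\varepsilon\to0$ and implied constants depend on $Q$.

### 6.1 Instances in $\mathcal T_1$

**Proposition 6.1** *If $Q\in\mathcal T_1$, then $m(Q,\varepsilon)=\Theta(\varepsilon^{-(n-1)})$.*

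*Proof.* The upper bound follows from (2). For the lower bound, take an optimal solution $x$ supported in $V$ and an index $k$ with $p:=x_k>0$. Since $A_{kk}>0$, we have $p<1$. Write $x=pe_k+(1-p)w$ with $w\in\Delta_n$, and let $v(t)=te_k+(1-t)w$.

The quadratic $v(t)^TAv(t)$ is nonnegative on $[0,1]$, zero at $p$, and positive at $1$. It therefore equals $c(t-p)^2$ with $c>0$.

Let $\theta=\min\{p,1-p\}$ and $(s,y)\in\Pi$. Let $P$ have first column $v(p+\theta(1-s))$ and all other columns $v(p-\theta s)$. Then $P^TAP=c\theta^2H_s$. By (10) and (13), $s^2-y\le\varepsilon/(c\theta^2)$. Lemma 5.1 and (9) complete the proof. □

### 6.2 A Lower Bound for $\mathcal T_2$

**Proposition 6.2** *If $Q\in\mathcal T_2$, then $m(Q,\varepsilon)=\Omega(\log^{2(n-1)}(1/\varepsilon))$.*

*Proof.* Take $i,j,k$ as in Theorem 2.1(b), and let $\gamma=-A_{jk}>0$. For $b\in[0,1]$, let $P$ have first column $e_j$ and all other columns $(1-b)e_i+be_k$. For $(s,y)\in\Pi$, (13) gives

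$$-\varepsilon\le A_{jj}y-2\gamma b(s-y)+A_{kk}b^2(1-2s+y)\le(A_{jj}+2\gamma)y-2\gamma bs+A_{kk}b^2 .$$

Choose $b=\omega s$ with $\omega=\min\{1,\gamma/A_{kk}\}$. Then $(A_{jj}+2\gamma)y\ge\gamma\omega s^2-\varepsilon$. Hence there is a constant $c\in(0,1)$, depending only on $Q$, such that

$$y\ge cs^2\quad\text{whenever }(s,y)\in\Pi\text{ and }s\ge s_*:=\sqrt{2\varepsilon/(\gamma\omega)} .$$

Assume that $s_*<1/2$. Let $(s_t,y_t)$, $t=0,\dots,L$, be a shortest descent from $(1,1)$, and let $T$ be the last index with $s_T\ge s_*$. Since $y_T>0$, (5) gives $s_T<2s_*$.

For $t<T$, put $\eta_t=s_t/s_{t+1}-1$. Then (4) becomes

$$\frac{y_{t+1}}{s_{t+1}^2}\le(1-\eta_t^2)\frac{y_t}{s_t^2}.$$

All these ratios are at least $c$, and the first is one. Hence $\sum_{t<T}\eta_t^2\le\log(1/c)$, and

$$\log\frac1{2s_*}\le\log\frac1{s_T}\le\sum_{t<T}\eta_t\le\sqrt{L\log(1/c)} .$$

Thus $L=\Omega(\log^2(1/\varepsilon))$, and (9) applies. □

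### 6.3 A Construction for $\mathcal T_2$

We now construct isotone relaxations of polylogarithmic size. They are based on a geometric mesh, a device familiar from Newman's rational approximation of $|x|$ [14].

**Lemma 6.1** *Let $0<\delta\le1$ and $0<\tau\le1/3$. There are a set $M\subset[0,1]$ containing $0$ and $1$, with $|M|=O(\delta^{-1}\log^2(1/\tau))$, and a symmetric function $\kappa$ on $[0,1]^2$ with the following properties.*

*(i) $st\le\kappa(s,t)\le(1+\delta)st+\tau$ for $s,t\in M$.*

*(ii) $\kappa$ is convex in each variable.*

*(iii) $\kappa(s,s)+\kappa(t,t)\le2\kappa(s,t)$ whenever $s$ and $t$ are consecutive points of $M$.*

*Proof.* Let $\theta=\log(1+\delta)/(4\log(1/\tau))$, so that $\theta<1/2$. Let $J$ be the least integer with $\mu:=(1+\theta)^{-J}\le\tau$. Define

$$M:=\{0\}\cup\{(1+\theta)^{-j}:0\le j\le J\},\qquad\kappa(s,t):=st\Big(\frac{\max\{s,t\}}\mu\Big)^{2\theta}+\mu\max\{s,t\}.$$

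The bound on $|M|$ is immediate. Since $\mu\ge\tau^2$, we have $\mu^{-2\theta}\le1+\delta$, which gives (i). For fixed $t$, each term of $\kappa$ is a maximum of two convex functions of $s$, which gives (ii).

For the pair $0,\mu$, (iii) holds with equality. For $t=(1+\theta)s$, the second term of $\kappa$ clearly satisfies (iii). The first term does so if $(1+\theta)^{2\theta}(1-\theta^2)\ge1$, and this follows from

$$2\theta\log(1+\theta)\ge\frac{2\theta^2}{1+\theta}\ge\frac{\theta^2}{1-\theta^2}\ge-\log(1-\theta^2).\qquad\square$$

Given a copositive matrix $B$ and $W\in M^{n\times n}$, define $G(W)\in\mathcal S$ by

$$G(W)_{ij}:=\sum_{a\ne b}B_{ab}W_{ai}W_{bj}+\sum_aB_{aa}\,\kappa(W_{ai},W_{aj}).$$

**Lemma 6.2** *The polytope $\mathcal K:=\{X\in\mathcal K_0:\langle G(W),X\rangle\ge0\text{ for all }W\in M^{n\times n}\}$ is an isotone relaxation.*

*Proof.* We have $B_{aa}\ge0$, so $G(W)\ge W^TBW$ by Lemma 6.1(i). Hence $G(W)$ is copositive and $\mathcal K$ is a relaxation.

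Fix $W$ and a stochastic $P$. Round each entry of $WP$ independently to one of two consecutive points of $M$, preserving its mean. Call the resulting random matrix $W'$. We claim that

$$\mathbb E\,G(W')\le P^TG(W)P. \tag{14}$$

In entry $(i,j)$, a term with $a\ne b$ contributes $B_{ab}(WP)_{ai}(WP)_{bj}$ to both sides. It remains to compare the coefficients of each $B_{aa}$.

Fix $a$. Let $\mu_i$ be the distribution that puts mass $P_{ki}$ on $W_{ak}$ for each $k$, and let $\mu_i'$ be the distribution of $W'_{ai}$. Extend $\kappa$ bilinearly to pairs of distributions. The coefficient of $B_{aa}$ on the right of (14) is then $\kappa(\mu_i,\mu_j)$.

The distributions $\mu_i$ and $\mu'_i$ have the same mean. On $M$, a convex function $g$ lies above its secant line through any two consecutive points of $M$. Therefore $\int g\,d\mu_i'\le\int g\,d\mu_i$. Using Lemma 6.1(ii) in each variable, we obtain $\kappa(\mu_i',\mu_j')\le\kappa(\mu_i,\mu_j)$.

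If $i\ne j$, the coefficient on the left of (14) is $\kappa(\mu_i',\mu_j')$ by independence. If $i=j$ and $\mu_i'$ has masses $\alpha$ and $1-\alpha$ at consecutive points $s$ and $t$, then Lemma 6.1(iii) gives

$$\mathbb E\,\kappa(W'_{ai},W'_{ai})-\kappa(\mu_i',\mu_i')=\alpha(1-\alpha)\big(\kappa(s,s)+\kappa(t,t)-2\kappa(s,t)\big)\le0 .$$

This proves (14). Since every $X\in\mathcal K$ is nonnegative, $\langle G(W),PXP^T\rangle\ge\mathbb E\langle G(W'),X\rangle\ge0$. Thus (3) holds. □

**Proposition 6.3** *If $Q\in\mathcal T_2$, then $m(Q,\varepsilon)=O(\log^{2n^4}(1/\varepsilon))$.*

*Proof.* We have $\nu(A_{VV})>0$. Every row of $A$ indexed by $U$ is nonnegative, because $A$ is copositive and its diagonal entry in that row is zero. Obtain $B$ from $A$ by dividing the diagonal by $1+\delta$. For a sufficiently small fixed $\delta>0$, the matrix $B_{VV}$ is copositive, and hence so is $B$.

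Apply Lemmas 6.1 and 6.2 with $\tau=\varepsilon/\operatorname{trace}(B)$. By Lemma 6.1(i), $G(I)\le A+\varepsilon E$. Therefore $\ell_{\mathcal K}(A)\ge-\varepsilon$.

The polytope $\mathcal K$ has dimension less than $n^2$ and is defined by at most $|M|^{n^2}+n^2$ inequalities. It thus has $O(|M|^{n^4})$ vertices, where $|M|=O(\log^2(1/\varepsilon))$. □

### 6.4 The Three Classes of Instances

Combining Propositions 6.1–6.3 with Theorem 2.1 gives our last main result.

**Theorem 6.1** *Fix $Q\in\mathcal S$. There are constants $c,C>0$, depending on $Q$, such that the following hold for all sufficiently small $\varepsilon>0$.*

1. *If $Q\in\mathcal L$, then $m(Q,\varepsilon)\le C$.*
2. *If $Q\in\mathcal T_2$, then $c\log^{2(n-1)}(1/\varepsilon)\le m(Q,\varepsilon)\le C\log^{2n^4}(1/\varepsilon)$.*
3. *If $Q\in\mathcal T_1$, then $c\,\varepsilon^{-(n-1)}\le m(Q,\varepsilon)\le C\varepsilon^{-(n-1)}$.*

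**Example 6.1** Examples 5.2 and 5.3 of [16] are

$$Q_1=\begin{bmatrix}1&2&2\\2&2&0\\2&0&2\end{bmatrix}\in\mathcal T_1,\qquad Q_2=\begin{bmatrix}1&1&1\\1&3&0\\1&0&3\end{bmatrix}\in\mathcal T_2 .$$

Both have optimal value one, attained at $e_1$, and no isotone relaxation is exact on either. On $Q_1$, accuracy $\varepsilon$ requires size of order $\varepsilon^{-2}$, which the hierarchy attains. On $Q_2$, the vector $z=(r,1,1)$ gives

$$\nu(Q_2)-l_r(Q_2)\ge\frac2{(r+1)(r+2)} .$$

The hierarchy therefore needs size $\Omega(1/\varepsilon)$, while the relaxation of Section 6.3 has polylogarithmic size.

**Remark 2** A level that dominates this last relaxation must satisfy $r=\Omega(\varepsilon^{-1/2})$. Hence, already for $n=3$, the level $4n16^m$ in Theorem 4.1 cannot be replaced by a polynomial in $m$.

## 7 Concluding Remarks

The set $\mathcal L$ of Sağol and Yıldırım is exactly the set of instances that an isotone polyhedral relaxation can solve. Any polyhedral approximation that is exact on a further instance must therefore, on some instance, give a worse bound on a subsimplex than on the whole simplex. Within the isotone class, each level of the de Klerk–Pasechnik hierarchy is the unique smallest relaxation of its accuracy. On a fixed instance, the size required by the hierarchy can be improved by an unbounded factor precisely when the instance lies in $\mathcal T_2$.

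Two quantitative gaps remain. We have not determined the power of the logarithm for $\mathcal T_2$, and the exponent $2n^4$ comes from a crude vertex count. We also know only that the optimal level in Theorem 4.1 is at most exponential in $m$ and, in general, not polynomial.
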